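\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}

\newcommand{\bfc}{\mathbf{c}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bfp}{\mathbf{p}}
\newcommand{\bfq}{\mathbf{q}}
\newcommand{\bfu}{\mathbf{u}}
\newcommand{\bfv}{\mathbf{v}}
\newcommand{\bfw}{\mathbf{w}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfy}{\mathbf{y}}
\newcommand{\bfz}{\mathbf{z}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lf}{\mathcal{L}_{\bar{\bff}}}
\newcommand{\unom}{\bfu_{\mathrm{nom}}}

\begin{document}

\title{\LARGE\bf A Short Proof of the \textsc{BubbleCBF} Safety Theorem for Fully Actuated Second-Order Systems}
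\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \textsc{BubbleCBF} filter of Amani et al.\ keeps a second-order system inside a union of balls by solving a quadratic program (QP). Their main theorem states that the QP is feasible on a velocity-dependent safe set, that its solution is continuous, and that the set is forward invariant. It assumes full actuation, interior overlap of intersecting balls, and two inequalities on the design parameters. The known proof examines the boundary of the safe set case by case and then invokes a general theorem on nonsmooth safe sets. We give a short, self-contained proof under the same three conditions. When a feedback gain is set equal to the barrier decay rate, the tangent inequality for concave functions yields a strictly feasible point of the QP at every safe state. Continuity and invariance then follow by brief elementary arguments. The dynamics and nominal controller need only be continuous, and the original bounds on the drift and on the right inverse of the input matrix are not used. When these bounds hold in the Euclidean norm, the same computation recovers the original sufficient condition for bounded inputs.
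\end{abstract}

\section{Introduction}

A robot that is controlled through its acceleration must limit its velocity well before it reaches an obstacle. Control barrier functions (CBFs) \cite{ames} and their higher-order versions \cite{xiao} turn this requirement into affine constraints on the input. If free space is covered by several regions, many such constraints are present at once. One must then show that they are compatible, that the input they select varies continuously, and that no trajectory escapes where the regions meet.

Amani et al.~\cite{bubble} establish these properties for covers by balls, which they call \emph{bubbles}. Their main result, \cite[Theorem~IV.2]{bubble}, is proved in two stages. The first finds an inward-pointing input at each boundary state, using three cases and two explicit gain estimates. The second obtains feasibility, continuity, and invariance from \cite[Theorem~4.12]{nonsmooth}, which belongs to a theory of nonsmooth safe sets for discontinuous systems.

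We replace both stages by a direct argument. Every bubble is convex, and every barrier is concave in the velocity. The first fact provides a strictly safe velocity. The second shows that steering toward this velocity satisfies all unrelaxed constraints together. This paper contributes the following.

\begin{itemize}
\item For fully actuated systems, under the overlap and parameter conditions of \cite{bubble}, we exhibit a strictly feasible point of the quadratic program (QP) at every safe state. One inequality covers boundary and interior states alike, and no gain is estimated.

\item Under these conditions, we prove all of \cite[Theorem~IV.2]{bubble} for dynamics and nominal controllers that are merely continuous. We use no result from barrier function theory, nonsmooth analysis, or parametric optimization.

\item Under additional Euclidean bounds on the drift and on the right inverse of the input matrix, we recover the input threshold of \cite[Theorem~IV.3]{bubble}, together with continuity and invariance for the input-limited filter.
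\end{itemize}

\section{Related Work}

The filter studied here is that of \cite{bubble}. It builds on Alyaseen et al.~\cite{nonsmooth}, who relax the constraints of inactive components by a large multiple of a gap function. Treating the decay rate as a decision variable goes back to Zeng et al.~\cite{zeng}. The closest precursor of \cite{bubble} is \cite{linear}, which treats unions of polytopes and also concludes through \cite[Theorem~4.12]{nonsmooth}.

Our feasible input is the one in \cite[Eq.~(14)]{bubble}, which has an earlier counterpart in \cite[Proposition~III.6]{linear}. A safe velocity pointing toward an interior point appears in \cite[Lemma~III.1]{linear}, and tracking a safe velocity is the principle behind \cite{molnar}. Arslan and Atanasov~\cite{arslan} match a control gain to a decay rate in order to extend safety from one state to nearby states for convex barriers. Gao and Mart\'inez~\cite{gao} give strict feasibility conditions for a double integrator in a single convex set. What we add is the observation that, with matched gain and decay rate, concavity in the velocity verifies the \textsc{BubbleCBF} constraints themselves. A boundary criterion is then unnecessary.

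The passage from strict feasibility to continuity and safety follows a familiar outline. Ong et al.~\cite[Proposition~1 and Theorem~1]{ong} use it for a related filter on unions of safe sets. They assume that the barriers are compatible, cite a continuity theorem, and obtain invariance from generalized gradients and nonsmooth barrier functions (see \cite{glotfelter}). We prove compatibility and give both remaining steps in full. Our continuity step is the classical argument under Slater's condition \cite{hogan,mestres}, and our invariance step is the classical argument for strict differential inequalities.

\section{Problem Formulation}

We study the system
\begin{equation}\label{eq:sys}
\dot\bfq=\bfv,\qquad \dot\bfv=\bff(\bfx)+G(\bfx)\bfu,
\end{equation}
with state $\bfx=(\bfq,\bfv)\in\calX=\mathcal Q\times\mathcal V\subseteq\R^n\times\R^n$ and input $\bfu\in\R^m$. The maps $\bff$, $G$, and a nominal controller $\unom$ are continuous on $\calX$. Vector norms are Euclidean and matrix norms are the induced ones. With $\bar\bff=(\bfv,\bff)$, the derivative of a function $\zeta(\bfx)$ along \eqref{eq:sys} is
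\[
\dot\zeta=\Lf\zeta(\bfx)+\nabla_{\bfv}\zeta(\bfx)^\top G(\bfx)\bfu,
\qquad \Lf\zeta\coloneqq\nabla\zeta^\top\bar\bff .
\]

Given centers $\bfc_i$, radii $r_i>0$ for $i=1,\dots,N$, and a speed limit $v_{\max}>0$, set
\[
b_i(\bfq)\coloneqq r_i^2-\|\bfq-\bfc_i\|^2,\qquad
c(\bfv)\coloneqq v_{\max}^2-\|\bfv\|^2 .
\]
The bubbles are $\calB_i=\{b_i\ge0\}$, their union is $\calB$, and the admissible velocities form $\calC=\{c\ge0\}$. These closed balls are understood to lie in $\mathcal Q$ and $\mathcal V$, respectively. This is needed only to continue solutions for all time.

A continuous feedback may produce several solutions from one initial state. We call a set \emph{forward invariant} if each of its points starts a solution defined on $[0,\infty)$, and no solution that starts in the set leaves it.

\begin{problem}[Correctness of the filter]\label{prob}
For the set $\calS\subseteq\calB\times\calC$ and the filter of \cite{bubble}, show directly that the filter is well defined and continuous on $\calS$ and makes $\calS$ forward invariant.
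\end{problem}

\section{BubbleCBF Safety Filter}

We first recall the design of \cite{bubble} and then solve Problem~\ref{prob} under the conditions imposed there.

\subsection{Control Design}

For parameters $\gamma>0$ and $\epsilon_i>0$, define
\begin{align*}
h_i(\bfq,\bfv)&\coloneqq\nabla b_i(\bfq)^\top\bfv+\gamma b_i(\bfq)-\epsilon_i,\\
s_i&\coloneqq\min\{b_i,h_i,c\},\qquad s\coloneqq\max_i s_i,
\end{align*}
and let $\Delta_i\coloneqq s-s_i\ge0$. The safe set $\calS\coloneqq\{s\ge0\}$ is a closed subset of $\calB\times\calC$, hence compact. At a state $\bfx$, the filter solves the following QP in $\bfz=(\bfu,\alpha,M)$:
\begin{equation}\label{eq:qp}
\begin{aligned}
\min_{\bfz}\;\; & J(\bfx,\bfz)\coloneqq\|\bfu-\unom(\bfx)\|_P^2+q_\alpha\alpha^2+q_MM^2\\
\text{s.t.}\;\; & \alpha\ge\mu_\alpha,\qquad M\ge\mu_M,\\
&\dot b_i+\gamma b_i+M\Delta_i\ge0\quad \forall i,\\
&\dot\zeta+\alpha\zeta+M\Delta_i\ge0\quad \forall i,\ \forall\zeta\in\{h_i,c\}.
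\end{aligned}
\end{equation}
Here $\|\bfu\|_P^2=\bfu^\top P\bfu$ with $P\succ0$, and $q_\alpha,q_M,\mu_\alpha,\mu_M$ are positive constants. We write $\bfz^*(\bfx)$ for the minimizer and $\bfu^*(\bfx)$ for its input component. A point $\bfz$ is \emph{strictly feasible} if it satisfies every constraint strictly.

\subsection{Feasibility and Safety Analysis}

Of the three requirements on the dynamics in \cite[Assumption~1]{bubble}, we keep only the first.

\begin{assumption}[Full actuation]\label{as:act}
At every $\bfx\in\calS$, the matrix $G(\bfx)$ has a right inverse $G^\dagger(\bfx)$.
\end{assumption}

Let $S_\cap$ consist of the nonempty index sets $I$ for which $\bigcap_{i\in I}\calB_i\ne\emptyset$.

\begin{assumption}[Interior overlap]\label{as:overlap}
For each $I\in S_\cap$, some point $\bfy_I$ is interior to every $\calB_i$ with $i\in I$.
\end{assumption}

Fix any such points. Put $r_{\max}\coloneqq\max_ir_i$ and $\delta_i\coloneqq\max\{\|\bfc_i-\bfy_I\| : i\in I\in S_\cap\}$. The parameter conditions of \cite{bubble} read
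\begin{equation}\label{eq:param}
\gamma r_{\max}<v_{\max},\qquad
\kappa_i\coloneqq\tfrac{\gamma}{2}(r_i^2-\delta_i^2)-\epsilon_i>0\quad\forall i.
\end{equation}
Since $\delta_i$ is a maximum over finitely many interior points, $\delta_i<r_i$. Thus \eqref{eq:param} can always be met by taking first $\gamma$ and then each $\epsilon_i$ small.

Our tool is the tangent inequality for a differentiable concave function $\varphi$:
\begin{equation}\label{eq:tangent}
\varphi(\bfp)+\nabla\varphi(\bfp)^\top(\bfp'-\bfp)\ge\varphi(\bfp').
\end{equation}
We apply it once in the position and once in the velocity.

\begin{lemma}[Strict feasibility]\label{lem:slater}
Under Assumptions~\ref{as:act} and~\ref{as:overlap} and condition \eqref{eq:param}, the QP \eqref{eq:qp} has a strictly feasible point at every $\bfx\in\calS$.
\end{lemma}

\begin{proof}
Let $I=\{i:\Delta_i(\bfx)=0\}$. For $i\in I$ we have $s_i(\bfx)=s(\bfx)\ge0$, so $b_i$, $h_i$, and $c$ are nonnegative at $\bfx$. In particular, $I\in S_\cap$. Consider the velocity
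\[
\bfw\coloneqq\tfrac{\gamma}{2}(\bfy_I-\bfq).
\]
Because $\bfq$ and $\bfy_I$ share a bubble, $\|\bfw\|\le\gamma r_{\max}<v_{\max}$, and so $c(\bfw)>0$. For $i\in I$, inequality \eqref{eq:tangent} applied to $b_i$ gives
\begin{equation}\label{eq:w}
h_i(\bfq,\bfw)\ge\tfrac{\gamma}{2}\bigl(b_i(\bfy_I)+b_i(\bfq)\bigr)-\epsilon_i\ge\kappa_i>0.
\end{equation}

Now take $\bfu=\alpha G^\dagger(\bfx)(\bfw-\bfv)$ with $\alpha>0$. Each $\zeta\in\{h_i,c\}$ is concave in $\bfv$, so \eqref{eq:tangent} gives
\begin{equation}\label{eq:key}
\begin{aligned}
\dot\zeta+\alpha\zeta
&=\Lf\zeta(\bfx)+\alpha\bigl[\zeta(\bfx)+\nabla_{\bfv}\zeta(\bfx)^\top(\bfw-\bfv)\bigr]\\
&\ge\Lf\zeta(\bfx)+\alpha\,\zeta(\bfq,\bfw).
\end{aligned}
\end{equation}
Fix $\alpha>\mu_\alpha$ so large that this is positive for all $i\in I$ and $\zeta\in\{h_i,c\}$. Since also $\dot b_i+\gamma b_i=h_i+\epsilon_i>0$ for $i\in I$, all constraints indexed by $I$ hold strictly. For $i\notin I$ we have $\Delta_i>0$, so the others hold strictly for large $M>\mu_M$.
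\end{proof}

The next result contains \cite[Theorem~IV.2]{bubble}.

\begin{theorem}[Feasibility, continuity, and invariance]\label{thm:main}
Suppose that Assumptions~\ref{as:act} and~\ref{as:overlap} and condition \eqref{eq:param} hold. On a neighborhood of $\calS$ in $\calX$, the QP \eqref{eq:qp} is feasible and has a unique minimizer, which is continuous in $\bfx$. Moreover, $\calS$ is forward invariant for \eqref{eq:sys} with $\bfu=\bfu^*(\bfx)$.
\end{theorem}

\begin{proof}[Proof sketch]
A strictly feasible point stays feasible when the state is perturbed, and this forces limits of minimizers to be minimizers. Along a solution, $s$ cannot reach a negative minimum, because the barriers attaining that value would be strictly increasing. Appendix~\ref{app:main} gives the complete argument.
\end{proof}

The shape of the bubbles enters only in the choice of $\bfw$. The same proof therefore covers any concave $b_i\in C^2(\R^n)$ with compact nonempty sets $\calB_i$, provided \eqref{eq:param} is replaced by $\gamma\operatorname{diam}\calB_i<2v_{\max}$ and $\frac{\gamma}{2}b_i(\bfy_I)>\epsilon_i$ for all $i\in I\in S_\cap$.

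Estimates of the gain are needed only when the input is limited. The threshold below is that of \cite[Theorem~IV.3]{bubble}.\footnote{The bounds on $G^\dagger$ and $\bff$ are stated with $\infty$-norms in \cite[Assumption~1]{bubble}, but are used as Euclidean bounds in the proofs there. We state them in the Euclidean form.}

\begin{theorem}[Bounded inputs]\label{thm:input}
In addition to the hypotheses of Theorem~\ref{thm:main}, let $\|G^\dagger(\bfx)\|\le k_G$ and $\|\bff(\bfx)\|\le k_1+k_v\|\bfv\|$ on $\calS$, with $k_1,k_v\ge0$. Put $F=k_1+k_vv_{\max}$ and
\[
a_1=\max_i\frac{2v_{\max}^2+2r_i(\gamma v_{\max}+F)}{\kappa_i},\quad
a_2=\frac{F}{v_{\max}-\gamma r_{\max}}.
\]
If $u_{\max}>k_G(v_{\max}+\gamma r_{\max})\max\{a_1,a_2\}$, then the conclusions of Theorem~\ref{thm:main} hold for \eqref{eq:qp} with the added constraint $\|\bfu\|\le u_{\max}$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:input}.
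\end{proof}

\section{Conclusions}

We gave an elementary proof of the \textsc{BubbleCBF} safety theorem for continuous, fully actuated systems, under the overlap and parameter conditions of \cite{bubble}. Two uses of the tangent inequality make the QP strictly feasible throughout the safe set, and continuity and invariance follow directly. Full actuation is used only to steer toward the safe velocity $\bfw$. It would be useful to know what can replace it where the input matrix loses rank, as it does for a differential-drive robot at rest.

\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
\emph{Feasibility and continuity.}
The constraint functions of \eqref{eq:qp} are continuous in $(\bfx,\bfz)$ and concave in $\bfz$. The set $\calD$ of states that admit a strictly feasible point is therefore open in $\calX$, and it contains $\calS$ by Lemma~\ref{lem:slater}. On $\calD$, the minimizer exists and is unique, because $J$ is strictly convex and coercive in $\bfz$ and the feasible set is nonempty, closed, and convex.

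Let $\bfx_j\to\bfx$ in $\calD$, and let $\bfz$ be strictly feasible at $\bfx$. For large $j$ it is feasible at $\bfx_j$, so
\[
J(\bfx_j,\bfz^*(\bfx_j))\le J(\bfx_j,\bfz).
\]
Hence the sequence $\bfz^*(\bfx_j)$ is bounded, and any cluster point $\bar\bfz$ is feasible at $\bfx$ with $J(\bfx,\bar\bfz)\le J(\bfx,\bfz)$. By concavity, all points of the segment $[\bfz,\bfz^*(\bfx))$ are strictly feasible at $\bfx$, so the same inequality holds for them. Moving along the segment toward $\bfz^*(\bfx)$ gives $J(\bfx,\bar\bfz)\le J(\bfx,\bfz^*(\bfx))$. Thus $\bar\bfz=\bfz^*(\bfx)$, and $\bfz^*$ is continuous on $\calD$.

\emph{No solution leaves $\calS$.}
Suppose that a solution starts in $\calS$ and has $s<0$ at some time $T$. Let $\sigma<0$ be the minimum of $s$ along the solution on $[0,T]$, attained at $\tau$. Then $\tau>0$. We claim that every $s_i$ is less than $\sigma$ just before $\tau$.

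If $s_i<\sigma$ at $\tau$, this follows from continuity. Otherwise $\Delta_i=0$ at $\tau$, and some $\zeta\in\{b_i,h_i,c\}$ equals $\sigma$ there. The constraint on $\zeta$ in \eqref{eq:qp} gives\footnote{The sign of $\mu_\alpha$ is left implicit in \cite{bubble}, and this is the only place where it matters. If $\mu_\alpha\le0$, apply the same argument after multiplying all barriers by $e^{-Kt}$ with $K>-\mu_\alpha$, which adds $K$ to both decay rates.}
\[
\dot\zeta(\tau)\ge\min\{\gamma,\mu_\alpha\}\,|\sigma|>0,
\]
so $s_i\le\zeta<\sigma$ just before $\tau$. There are finitely many $i$, and hence $s<\sigma$ just before $\tau$. This contradicts the minimality of $\sigma$.

\emph{Solutions exist for all time.}
By Peano's existence and continuation theorems \cite[Ch.~II]{hartman}, a continuous vector field on an open set has a maximal solution from each point, and a maximal solution that stays in a compact subset is defined for all $t\ge0$. If $\calX$ is open, apply this on $\calD$ with the compact subset $\calS$. If not, first extend $\bff$, $G$, and $\unom$ continuously from $\calS$ to $\R^{2n}$ by Tietze's theorem. The hypotheses are unaffected, and the resulting solutions stay in $\calS$, where the data are unchanged.
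\end{proof}

\subsection{Proof of Theorem~\ref{thm:input}}\label{app:input}

\begin{proof}
The new constraint function $u_{\max}-\|\bfu\|$ is continuous and concave. Appendix~\ref{app:main} therefore applies once we have a strictly feasible point at each $\bfx\in\calS$.

Choose $k>\max\{a_1,a_2\}$ with $kk_G(v_{\max}+\gamma r_{\max})<u_{\max}$. With $I$ and $\bfw$ as in the proof of Lemma~\ref{lem:slater}, let $\bfu=kG^\dagger(\bfx)(\bfw-\bfv)$. Then $\|\bfu\|<u_{\max}$. For $i\in I$,
\[
\Lf h_i=-2\|\bfv\|^2-2(\bfq-\bfc_i)^\top(\gamma\bfv+\bff)\ge-a_1\kappa_i,
\]
so \eqref{eq:w} and \eqref{eq:key} give $\dot h_i+kh_i\ge(k-a_1)\kappa_i>0$. Using $\|\bff\|\le F$ and $\|\bfw\|\le\gamma r_{\max}$, we also get
\begin{align*}
\dot c+kc&=-2\bfv^\top\bff+k\bigl(v_{\max}^2+\|\bfv\|^2-2\bfv^\top\bfw\bigr)\\
&\ge k(v_{\max}-\|\bfv\|)^2\\
&\quad+2\|\bfv\|(k-a_2)(v_{\max}-\gamma r_{\max})>0.
\end{align*}
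Since $h_i,c\ge0$ at $\bfx$, both $\dot h_i+\alpha h_i$ and $\dot c+\alpha c$ are positive for this $\bfu$ and any $\alpha>\max\{k,\mu_\alpha\}$. As in Lemma~\ref{lem:slater}, $\dot b_i+\gamma b_i>0$ for $i\in I$, and a large $M>\mu_M$ makes the remaining constraints strict.
\end{proof}

\end{document}
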